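\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\bra}[1]{\langle #1 \rangle}
\newcommand{\apu}{\alpha_{\mathrm{pu}}}
\newcommand{\adr}{\alpha_{\mathrm{dr}}}

\title{A Short Proof of the Limiting Acceptance Rates\\ of the Discrete Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-reversible Markov chain Monte Carlo method loses much of its advantage if rejections often force it to turn back. The Discrete Bouncy Particle Sampler guards against this by attempting a reflection after each rejection. For randomly scaled product targets and a fixed step size, Sherlock and Thiery found the high-dimensional limit of the first acceptance rate and showed that the acceptance rate of the reflection tends to one.

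We give a short proof of their theorem, under weaker assumptions. Seen from the rejected point, the current position and the reflected proposal are two random-walk steps with the same distribution and the same component along the gradient. The Taylor expansion that gives the first limit therefore also gives the second, with no further estimate.
\end{abstract}

\section{Introduction}

Non-reversible Markov chain Monte Carlo algorithms often explore a target density $\pi$ by following one direction for many steps. The Bouncy Particle Sampler \citep{peters2012,bouchard2018} does so in continuous time, reflecting the direction off the contours of $\pi$; \citet{bierkens2026} surveys its scaling theory. The Discrete Bouncy Particle Sampler of \citet{sherlock2022} uses the reflection as the second proposal of a delayed-rejection step \citep{tierney1999}, and \citet{vanetti2017} develop related schemes. When both proposals are rejected, the particle turns back. Theorem~1 of \citet{sherlock2022}, the subject of this article, gives the limits of the two acceptance rates and shows that such reversals disappear as the dimension grows.

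The first limit is a random-walk Metropolis calculation that goes back to \citet{roberts1997} and, for randomly scaled components, to \citet{roberts2001}. \citet{vogrinc2021} and \citet{dobson2026} obtain general single-stage limits of this kind from the symmetry of the Metropolis--Hastings ratio. \citet{bedard2014} study delayed rejection for random-walk proposals in high dimension, and \citet{bertazzi2023} study the rejection probability of a different Metropolis-adjusted discretization of the Bouncy Particle Sampler.

For the second limit, the only proof we know is the original one. Its difficulty is that the reflection is computed at the rejected point, which depends on the direction being reflected. \citet{sherlock2022} therefore expand the gradient at that point, find the limits of its norm and of its inner product with the direction, and estimate the change in direction. They then make two further Taylor expansions, control a mixed Hessian--gradient term, and pass to a conditional density given rejection.

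We keep their observation that the reflection cancels the linear terms at the rejected point, and replace all of these estimates by a change of variable. After it, the rejected point has distribution $\pi$ and is independent of the direction, so that reflecting the direction leaves their joint distribution unchanged. Section~\ref{sec.sampler} states the theorem and Section~\ref{sec.symmetry} reduces it to two lemmas. Appendix~\ref{sec.proofs} contains the complete proofs.

We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The Euclidean inner product and norm are $\bra{\cdot,\cdot}$ and $\|\cdot\|$, the standard Gaussian distribution function is $\Phi$, and $\Rightarrow$ denotes convergence in distribution. Limits are as the dimension $d\to\infty$, and dependence on $d$ is usually suppressed.

\section{The sampler and its acceptance rates}
\label{sec.sampler}

\subsection{The algorithm}

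Let $\pi=\exp(\ell)$ be a positive, continuously differentiable density on $\bR^d$, let $\rho$ be a spherically symmetric distribution on $\bR^d$, and fix $\delta>0$. Let $R_x$ be the reflection in the hyperplane orthogonal to $\nabla\ell(x)$, with an arbitrary measurable choice of hyperplane where the gradient vanishes. For every $x$, the map $R_x$ is an orthogonal involution and
\begin{equation}\label{eq.reflect}
\bra{\nabla\ell(x),R_xu}=-\bra{\nabla\ell(x),u},\qquad u\in\bR^d .
\end{equation}
From a position $x$ and a direction $u$, one iteration has three steps.
\begin{enumerate}
\item \textsc{Position update.} Put $x'=x+\delta u$. Move to $(x',u)$ with probability
\[
\apu(x,u)=1\wedge\frac{\pi(x')}{\pi(x)}.
\]
\item \textsc{Direction reflection.} If that move is rejected, put $u''=R_{x'}u$ and $x''=x'+\delta u''$. Move to $(x'',u'')$ with probability
\[
\adr(x,u)=1\wedge\frac{\pi(x'')\{1-\apu(x'',-u'')\}}{\pi(x)\{1-\apu(x,u)\}},
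\]
and otherwise to $(x,-u)$.
\item \textsc{Direction refreshment.} Update the direction with a kernel that preserves $\rho$.
\end{enumerate}
From now on $(X,U)$ has the stationary distribution $\pi\otimes\rho$. Starting from $(X,U)$, let $p$ be the probability that the first proposal is rejected and $q$ the probability that both are rejected. The two acceptance rates are
\begin{equation}\label{eq.rates}
\apu^{(d)}\equiv\EE\{\apu(X,U)\}=1-p,\qquad
\adr^{(d)}\equiv\EE\{\adr(X,U)\mid\text{Step 2 is reached}\}=1-q/p .
\end{equation}

\subsection{High-dimensional limit}

Consider the targets
\[
\pi(x)=\prod_{i=1}^d\gamma_i\exp\{f(\gamma_ix_i)\}
\]
under the following assumptions.
\begin{description}
\item[A1] The function $\exp(f)$ is the density of a real random variable $\xi$, the derivative $f''$ exists and is uniformly continuous on $\bR$, and $J\equiv\EE\{f'(\xi)^2\}=-\EE\{f''(\xi)\}$ is finite.
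\item[A2] The $\gamma_i>0$ are independent and identically distributed, with $m_2\equiv\EE(\gamma_1^2)<\infty$.
\item[A3] For $U\sim\rho$, the norm $\|U\|$ tends to one in probability.
\end{description}
\citet{sherlock2022} assume in addition that $f''$ is Lipschitz and that $\EE(\gamma_1^3)<\infty$. Assumption A3 covers both of their choices of $\rho$, the uniform distribution on the unit sphere and $\mathsf N(0,I_d/d)$. Set $\tau=\delta(m_2J)^{1/2}$. This is positive, since $J=0$ would make the density $\exp(f)$ constant.

\begin{theorem}\label{thm.main}
Under Assumptions A1--A3, for almost every sequence $\gamma=(\gamma_i)_{i\ge1}$,
\[
\lim_{d\to\infty}\apu^{(d)}=2\,\Phi(-\tau/2)
\qquad\text{and}\qquad
\lim_{d\to\infty}\adr^{(d)}=1 .
\]
The same limits hold if the expectations in \eqref{eq.rates} also average over $\gamma$.
\end{theorem}

\section{Reduction to a single random-walk step}
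\label{sec.symmetry}

\subsection{The view from the rejected point}

Denote the log acceptance ratio of a random-walk step by
\[
B(x,u)=\ell(x+\delta u)-\ell(x).
\]
From the rejected point $x'$, the step in direction $-u$ leads to $x$ and the step in direction $R_{x'}u$ leads to $x''$. The first lemma bounds the probability of a reversal in terms of such a pair of steps, taken from a point with distribution $\pi$. It holds in every dimension and does not use A1--A3.

\begin{lemma}\label{lem.bound}
Let $V=-R_XU$. Then
$1-q\ge\EE\left[\exp\{B(X,U)\wedge B(X,V)\}\right]$.
\end{lemma}

The proof starts from the fact that the two stages together accept at least as often as a single Metropolis test of $x''$ against $x$. This is familiar from descriptions of delayed rejection that use one uniform variable for all stages \citep{campos2015,park2020}.

\subsection{Linearization of one step}

The second lemma is a version of the classical expansion of \citet{roberts1997}, and does not involve the reflection. Define
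\[
S(x,u)=\delta\bra{\nabla\ell(x),u}-\tau^2/2,
\]
and let $G\sim\mathsf N(-\tau^2/2,\tau^2)$.

\begin{lemma}\label{lem.expand}
Under Assumptions A1--A3, for almost every $\gamma$, we have $S(X,U)\Rightarrow G$ and $B(X,U)-S(X,U)\to0$ in probability.
\end{lemma}

The two lemmas fit together because $(X,V)$ has the same distribution as $(X,U)$ and the same value of $S$. Both log ratios in Lemma~\ref{lem.bound} are thus close to one variable with limit $G$, and $\EE(e^G)=1$. Using this unit mean in place of a tail estimate is the idea behind Le Cam's first lemma \citep[Chapter~6]{vaart1998}; here it amounts to a one-line truncation.

\section{Discussion}

The product form of the target enters only through Lemma~\ref{lem.expand}. Both limits therefore hold for any sequence of targets for which the conclusion of that lemma holds with some $\tau>0$. Likewise, $R_x$ may be any measurable family of orthogonal involutions satisfying \eqref{eq.reflect}, since the proof never needs the new direction to be close to the old one. This includes the useless choice $R_x=-I_d$, so a high acceptance rate does not by itself imply fast mixing.

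Like the original theorem, Theorem~\ref{thm.main} gives no rate of convergence. We have not addressed the order $1/d$ for $1-\adr^{(d)}$ suggested by the simulations of \citet{sherlock2022}, nor their separate propositions on the limit $\delta\to0$ and on the radial process.

\appendix

\section{Proofs}
\label{sec.proofs}

\subsection{Proof of Lemma~\ref{lem.bound}}

Fix $(x,u)$, and put $a=\pi(x)$, $b=\pi(x')$ and $c=\pi(x'')$. One of the two proposals is accepted with probability at least $(a\wedge c)/a$. This is clear if $b\ge a$. If $b<a$, then $x''-\delta u''=x'$ gives $\adr(x,u)=1\wedge\{(c-b)_+/(a-b)\}$, so the probability is
\[
\frac{b+\{(a-b)\wedge(c-b)_+\}}{a}\ \ge\ \frac{a\wedge c}{a}.
\]
Integrate against $\pi\otimes\rho$. For each fixed $u$ substitute $y=x+\delta u$, and then replace $u$ by $-u$, which preserves $\rho$:
\begin{align*}
1-q&\ge\iint\{\pi(x)\wedge\pi(x'')\}\,\md x\,\rho(\md u)\\
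&=\iint\{\pi(y-\delta u)\wedge\pi(y+\delta R_yu)\}\,\md y\,\rho(\md u)\\
&=\iint\left\{\frac{\pi(y+\delta u)}{\pi(y)}\wedge\frac{\pi(y-\delta R_yu)}{\pi(y)}\right\}\pi(y)\,\md y\,\rho(\md u).
\end{align*}
The last integral is $\EE[\exp\{B(X,U)\wedge B(X,V)\}]$. \qed

\subsection{Proof of Lemma~\ref{lem.expand}}

Take copies $\xi_i$ of $\xi$, standard Gaussian variables $Z_i$, and variables $r_d$ distributed as $\|U\|$ in dimension $d$, all independent of each other and of $\gamma$. By spherical symmetry we may set
\[
X_i=\frac{\xi_i}{\gamma_i},\qquad U_i=\frac{s_dZ_i}{\sqrt d},\qquad\text{where}\quad
s_d=r_d\Big(\frac1d\sum_{i=1}^dZ_i^2\Big)^{-1/2}\to1\ \text{ in probability}.
\]
Put $h_i=\delta\gamma_iZ_i/\sqrt d$, so that
\[
B(X,U)=\sum_{i=1}^d\{f(\xi_i+s_dh_i)-f(\xi_i)\},\qquad
S(X,U)=s_d\sum_{i=1}^dh_if'(\xi_i)-\frac{\tau^2}{2}.
\]
By the strong law of large numbers, almost surely,
\begin{equation}\label{eq.lln}
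v_d\equiv\frac{\delta^2}{d}\sum_{i=1}^d\gamma_i^2f'(\xi_i)^2\to\tau^2,\qquad
\sum_{i=1}^dh_i^2f''(\xi_i)\to-\tau^2,\qquad
\sum_{i=1}^dh_i^2\to\delta^2m_2 .
\end{equation}
The last limit forces $\gamma_d^2Z_d^2/d\to0$, and hence $\max_{i\le d}|h_i|\to0$. By Fubini's theorem, for almost every $\gamma$ these limits hold almost surely given $\gamma$. Fix such a $\gamma$.

Given the $\xi_i$, the sum $\sum_ih_if'(\xi_i)$ is exactly $\mathsf N(0,v_d)$. Its characteristic function is therefore $\EE\{\exp(-t^2v_d/2)\}$, which tends to $\exp(-t^2\tau^2/2)$. Since $s_d\to1$ in probability, $S(X,U)\Rightarrow G$.

If $\omega$ is the modulus of continuity of $f''$, Taylor's theorem gives
\[
2\,|B(X,U)-S(X,U)|\le\Big|\tau^2+s_d^2\sum_{i=1}^dh_i^2f''(\xi_i)\Big|
+\omega\Big(s_d\max_{i\le d}|h_i|\Big)\,s_d^2\sum_{i=1}^dh_i^2 .
\]
Both terms tend to zero in probability, by \eqref{eq.lln} and because $\omega(t)\to0$ as $t\downarrow0$. \qed

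\subsection{Proof of Theorem~\ref{thm.main}}

The density $g$ of $G$ satisfies $e^tg(t)=g(-t)$. Hence $\EE(e^G)=1$ and $\EE(1\wedge e^G)=2\PP(G>0)=2\Phi(-\tau/2)$. Fix $\gamma$ as in Lemma~\ref{lem.expand}. Then $B(X,U)\Rightarrow G$, so
\[
1-p=\EE\big\{1\wedge e^{B(X,U)}\big\}\to2\,\Phi(-\tau/2)<1 .
\]
This is the first limit, and it shows that $p$ has a positive limit.

Given $X$, the map $-R_X$ is a fixed orthogonal transformation, so it preserves $\rho$. Thus $(X,V)$ has the same distribution as $(X,U)$, and Lemma~\ref{lem.expand} also gives $B(X,V)-S(X,V)\to0$ in probability. But $S(X,V)=S(X,U)$ by \eqref{eq.reflect}. Both $B(X,U)$ and $B(X,V)$ therefore differ from $S(X,U)$ by terms that vanish in probability, whence
\[
B(X,U)\wedge B(X,V)\Rightarrow G .
\]
By Lemma~\ref{lem.bound}, for every $M>0$,
\[
1-q\ \ge\ \EE\big\{M\wedge e^{B(X,U)\wedge B(X,V)}\big\}\ \to\ \EE(M\wedge e^G).
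\]
The right-hand side increases to $\EE(e^G)=1$ as $M\to\infty$. Hence $q\to0$ and $\adr^{(d)}=1-q/p\to1$.

Finally, averaging over $\gamma$ replaces $p$ and $q$ in \eqref{eq.rates} by their expectations, which have the same limits by bounded convergence. \qed

\end{document}
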